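# Solving Monotone Quadratic Complementarity Problems in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** A dense quadratic complementarity problem in $n$ variables is specified by $\Theta(n^3)$ numbers. We prove that, if its mapping is monotone on the nonnegative orthant and a solution exists, then a point with residual at most $\varepsilon$ can be computed deterministically with $O(n^3\log^6(2n)\log(2n\Lambda R/\varepsilon))$ real arithmetic operations. Here $\Lambda\ge1$ bounds the data, and $R$ is one plus the least $1$-norm of a solution, which need not be known. No strict feasibility, nondegeneracy or smoothness condition is assumed, and the dependence on $n$ is optimal up to logarithmic factors. The algorithm is a path-following method that uses fast matrix multiplication and reads a slice of the tensor only when its linearization has to be renewed. It also solves dense convex quadratically constrained programs in nearly linear time, when the numbers of variables and constraints are comparable and a bound on an optimal solution is given. The same decomposition into slices gives necessary and sufficient conditions for existence, compactness and uniqueness in the monotone case.

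**Keywords** Quadratic complementarity problem · Tensor · Monotonicity · Interior-point method · Nearly linear time

**Mathematics Subject Classification** 90C33 · 90C51 · 15A69 · 68Q25

## 1 Introduction

Monotone *linear complementarity problems* (LCPs) are well understood. They are equivalent to convex quadratic programs, and their solution sets are explicit polyhedra [1]. Kojima et al. [2] showed that they can be solved with $O(n^3)$ arithmetic operations per digit of accuracy. Much less is available for monotone *nonlinear complementarity problems* (NCPs) [3]. The *quadratic complementarity problems* (QCPs), whose mappings have the form $F(x)=\mathcal Ax^2+Bx+c$, lie between the two. They include third-order tensor complementarity problems [4] and the optimality conditions of cubic programs and of *quadratically constrained quadratic programs* (QCQPs).

Wang et al. [5] proposed QCPs as a link between LCPs and NCPs, and called for a theory and for numerical methods designed for them. They introduced *co-semidefinite pairs* $(\mathcal A,B)$, for which $B$ and $n$ slices of $\mathcal A$ are positive semidefinite. For such a pair, they proved that a feasible QCP is solvable if $\mathcal A$ is an $R_0$ tensor and a constraint qualification holds. They also gave sufficient conditions for compactness and uniqueness. After the usual symmetrization of $\mathcal A$, co-semidefinite pairs are exactly the monotone QCPs. This article asks how much harder these problems are than monotone LCPs.

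General methods give the following answers. Cutting plane methods for monotone problems [6, 7] have bounds of at least $n$ evaluations of $F$ per digit. The path-following methods of Nesterov and Nemirovskii [8, Chap. 7] and of Andersen and Ye [9] take about $\sqrt n$ Newton steps per digit, under a compatibility or a scaled Lipschitz condition. One evaluation of a dense quadratic mapping costs $\Theta(n^3)$ operations, so these bounds are at best $n^4$ and $n^{3.5}$. The classical bound for a convex QCQP with $n$ variables and $n$ dense constraints is also $n^{3.5}$ [8, Chap. 6]. Faster linear algebra does not lower these exponents, because the evaluations alone cost that much. We know of no earlier nearly linear bound for either problem.

Our main result, Theorem 3.2, is that every solvable monotone QCP can be solved to residual $\varepsilon$ with

$$O\big(n^3\log^6(2n)\,\log(2n\Lambda R/\varepsilon)\big)$$

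real arithmetic operations, where $\Lambda\geq 1$ bounds the data and $R-1$ is the least $1$-norm of a solution. Up to logarithmic factors, solving a dense monotone QCP therefore costs as much as evaluating its mapping once. Up to the same factors, this is the bound of [2] for LCPs, although the input is $n$ times larger.

The proof has three ingredients.

(i) The quadratic part of $F$ is a sum of $n$ monotone mappings, each determined by one slice. Each of them satisfies a self-concordance inequality of its own.

(ii) The algorithm works with a monotone LCP in which each summand is linearized at its own past iterate. The error revealed when a summand is linearized again is removed gradually, on a dyadic schedule.

(iii) The summands that need renewal are found by group testing, which is possible because the slices are positive semidefinite.

Several ideas are borrowed. The identity behind (i) is the classical formula that recovers the second derivatives of a vector field from its symmetrized Jacobian, familiar from proofs of Korn's inequality [10]. Lazy updating of a Newton matrix goes back to Karmarkar [11] and underlies the fast linear programming algorithms of [12, 13]. In [13], the coordinates that have moved are detected by random sketches. Our dyadic selection rule is adapted from Lee and Vempala [14, Sect. 3.2], and searching a tree of partial sums is a standard way to find heavy items [15]. The difficulty particular to QCPs is that the nonlinear mapping itself can be evaluated only about once in $\sqrt n$ steps.

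The decomposition is given in Sect. 2. Section 3 contains the algorithm, its analysis, a lower bound and the application to convex programs. Section 4, which is independent of Sect. 3, gives exact answers for monotone QCPs to the questions on solution sets studied in [5]. Section 5 concludes.

## 2 Preliminaries

We write $e$ for the vector of ones and $e_k$ for the $k$th unit vector. The Euclidean norm is $\|\cdot\|$ and the $1$-norm is $\|\cdot\|_1$. Componentwise products and quotients are written $x\circ y$ and $x/y$. A square matrix $M$, symmetric or not, is *positive semidefinite* if $h^\top Mh\ge0$ for all $h$. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers.

Let $\mathcal A=[a_{ijk}]\in\mathbb R^{n\times n\times n}$, $B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. Put $(\mathcal Ax^2)_i:=\sum_{j,k}a_{ijk}x_jx_k$ and $F(x):=\mathcal Ax^2+Bx+c$. We always assume $a_{ijk}=a_{ikj}$, which can be arranged without changing $F$. The QCP is to find $x$ with

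$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{1}$$

Its solution set is denoted by $\mathrm{SOL}(\mathcal A,B,c)$. The QCP is *monotone* if $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y\in\mathbb R^n_+$.

**Definition 2.1** (*$\varepsilon$-solution*) A vector $x$ is an *$\varepsilon$-solution* of (1) if

$$x\ge0,\qquad F(x)\ge-\varepsilon e,\qquad \sum_{i=1}^n|x_iF_i(x)|\le\varepsilon .$$

As in [5], let $D_k:=[a_{ikj}]_{i,j=1}^n$. The pair $(\mathcal A,B)$ is *co-semidefinite* if $B,D_1,\dots,D_n$ are positive semidefinite. We call $S_k:=(D_k+D_k^\top)/2$ the $k$th *slice*, and define

$$q_k(x):=x^\top S_kx,\qquad f_k(x):=2x_kS_kx-q_k(x)e_k .$$

The Jacobian of $f_k$ at $y$ is $J_k(y)=2y_kS_k+2(S_kye_k^\top-e_ky^\top S_k)$. Since $f_k$ is homogeneous quadratic and the term in parentheses is skew-symmetric,

$$f_k(y+h)=f_k(y)+J_k(y)h+f_k(h),\qquad h^\top J_k(y)h=2y_kq_k(h). \tag{2}$$

**Proposition 2.1** *We have*

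$$F(x)=c+Bx+\sum_{k=1}^nf_k(x), \tag{3}$$

*and every $n$-tuple of symmetric matrices occurs as the slices of a tensor. The QCP is monotone if and only if $(\mathcal A,B)$ is co-semidefinite.*

*Proof* The $i$th component of $2\sum_kx_kS_kx$ is $\sum_{j,k}(a_{ikj}+a_{jki})x_jx_k$, while $q_i(x)=\sum_{j,k}a_{jik}x_jx_k$. As $a_{jki}=a_{jik}$, their difference is $(\mathcal Ax^2)_i$. This proves (3). For arbitrary symmetric $S_k$, the symmetric part of the Jacobian of $\sum_kf_k$ is $2\sum_kx_kS_k$, so the tensor of this mapping has slices $S_k$.

For $h=x-y$ we have $F(x)-F(y)=\nabla F((x+y)/2)h$. Hence, by (2),

$$(F(x)-F(y))^\top h=h^\top Bh+\sum_{k=1}^n(x_k+y_k)q_k(h). \tag{4}$$

Thus co-semidefiniteness implies monotonicity. Conversely, monotonicity makes $B+2\sum_kx_kS_k$ positive semidefinite for all $x>0$. Letting $x\to0$, and letting a single $x_k\to\infty$, shows that $B$ and each $S_k$ are positive semidefinite. □

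From now on, the QCP is assumed to be monotone.

## 3 Solution in Nearly Linear Time

### 3.1 Path Following with Lazily Refreshed Slices

Let $L\ge1$ be the least integer with $4^L\ge n$, and put

$$T:=2^L,\qquad \ell:=L+1,\qquad \theta:=(4\ell)^{-4},\qquad \delta:=2\ell\theta,\qquad \kappa:=\frac{1+\delta}{1-\delta}.$$

Then $n\le T^2\le4n$, $\theta\le2^{-12}$, $\delta\le2^{-10}$ and $\kappa^\ell\le \exp(3\delta\ell)\le2$. The *level* of an integer $t\ge0$ is

$$\operatorname{lev}(t):=\max\{j\le L:\ 2^j\text{ divides }t\}.$$

Suppose for now that we have $x^0>0$ and $\mu_0>0$ with

$$\|x^0\circ F(x^0)-\mu_0e\|\le\theta\mu_0/8. \tag{5}$$

This assumption is removed in Sect. 3.3. Put $\mu_t:=(1-\theta/(8T))^t\mu_0$. With an iterate $x^s>0$ and an index $k$, we associate the seminorm given by

$$\|h\|_{k,s}^2:=\Big(\frac{h_k}{x_k^s}\Big)^2+\frac{x_k^s\,q_k(h)}{\mu_s}.$$

**Lemma 3.1** *Let $x^s>0$ and $g,h\in\mathbb R^n$.*

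(a) *We have $|f_k(h)^\top g|\le2\mu_s\|h\|_{k,s}^2\|g\|_{k,s}$.*

(b) *If $s\le t\le s+T$, $x^t>0$ and $\|x^t-x^s\|_{k,s}\le\delta$, then $\mu_s\|g\|_{k,s}\le\kappa\mu_t\|g\|_{k,t}$.*

*Proof* (a) Let $\alpha=|h_k|/x^s_k$ and $\beta=(x_k^sq_k(h)/\mu_s)^{1/2}$, and define $\alpha',\beta'$ in the same way from $g$. By the Cauchy–Schwarz inequality for $S_k$,

$$|f_k(h)^\top g|=|2h_kh^\top S_kg-q_k(h)g_k|\le\mu_s(2\alpha\beta\beta'+\beta^2\alpha').$$

Each of the two terms in parentheses is at most $\|h\|_{k,s}^2\|g\|_{k,s}$.

(b) We have $\mu_t/\mu_s\ge1-\theta/8\ge1-\delta$ and $|x_k^t/x_k^s-1|\le\delta$. Hence $\mu_s/x_k^s\le\kappa\mu_t/x_k^t$ and $\mu_sx_k^s\le\kappa^2\mu_tx_k^t$. Insert these bounds in $\mu_s^2\|g\|_{k,s}^2=(\mu_s/x_k^s)^2g_k^2+\mu_sx_k^sq_k(g)$. □

At time $t$, the algorithm holds vectors $x^t$ and $w^t$. For each $k$, it also holds the time $s_k=s_k(t)\le t$ at which slice $k$ was last *refreshed*, and a *pending vector* $p_k^t\in\mathbb R^n$. Linearizing each $f_k$ at $x^{s_k}$ gives, by (2), the affine mapping

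$$G_t(x):=F(x)-\sum_kf_k(x-x^{s_k}),\qquad\text{with matrix}\quad M_t:=B+\sum_kJ_k(x^{s_k}).$$

The matrix $M_t$ is positive semidefinite, even though the points of linearization differ.

**Algorithm 3.1** Set $w^0=F(x^0)$ and $I_0=\{1,\dots,n\}$, and set $s_k(0)=0$ and $p_k^0=0$ for all $k$. For $t=0,1,\dots$, perform the following steps, in which $s_k=s_k(t)$.

1. *Corrections.* Let $r_k=2^{-\operatorname{lev}(s_k)}p_k^{s_k}$ if $t<s_k+2^{\operatorname{lev}(s_k)}$, and $r_k=0$ otherwise.

2. *Newton step.* Solve
$$v=M_tu-\sum_kr_k,\qquad w^t\circ u+x^t\circ v=\mu_{t+1}e-x^t\circ w^t, \tag{6}$$
and set $x^{t+1}=x^t+u$ and $w^{t+1}=w^t+v$.

3. *Selection.* If $T$ divides $t+1$, let $I_{t+1}=\{1,\dots,n\}$. Otherwise, let $I_{t+1}$ consist of those $k$ for which some $j\in\{0,\dots,\operatorname{lev}(t+1)\}$ satisfies
$$s_k\le t+1-2^j\qquad\text{and}\qquad\|x^{t+1}-x^{t+1-2^j}\|_{k,s_k}>\theta. \tag{7}$$

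4. *Refresh.* For $k\notin I_{t+1}$, set $s_k(t+1)=s_k$ and $p_k^{t+1}=p_k^t-r_k$. For $k\in I_{t+1}$, set $s_k(t+1)=t+1$ and
$$p_k^{t+1}=p_k^t-r_k-f_k(x^{t+1}-x^{s_k}).$$

Thus a pending vector formed at time $s$ is removed in $2^{\operatorname{lev}(s)}$ equal parts. If the slice is refreshed before this is finished, the remainder joins the new pending vector.

Refreshing slice $k$ adds $f_k(x^{t+1}-x^{s_k})$ to the value of the affine mapping at $x^{t+1}$, and Step 4 subtracts the same vector from $p_k$. Together with (6), this gives by induction

$$w^t=G_t(x^t)+\sum_kp_k^t. \tag{8}$$

When $T$ divides $t$, every slice has just been refreshed, so $G_t(x^t)=F(x^t)$.

### 3.2 Staying Near the Central Path

Define $\pi_{L+1}:=0$ and $\pi_i:=\kappa(\pi_{i+1}+2\delta^2)$ for $i=L,\dots,0$. Then

$$\pi_L\le\dots\le\pi_0\le2\delta^2\ell\kappa^\ell\le16\ell^3\theta^2=\frac{\theta}{16\ell}. \tag{9}$$

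The next proposition shows that steps of length $\theta$ create pending vectors of size at most $\pi_0$. This is quadratic in $\theta$, so the corrections take up only a small part of each later step.

**Proposition 3.1** *Under (5), Algorithm 3.1 is well defined, and the following statements hold for every $t\ge0$.*

(a) *We have $x^t>0$, $w^t>0$ and $\|x^t\circ w^t-\mu_te\|\le\theta\mu_t/8$.*

(b) *If $t\ge1$, then $\sum_k\|x^t-x^{t-1}\|^2_{k,s_k(t-1)}\le\theta^2$.*

(c) *If $t\ge1$, then $\|x^t-x^s\|_{k,s}\le\delta$ for every $k$, where $s=s_k(t-1)$.*

(d) *We have $|I_t|\le2\cdot4^{\operatorname{lev}(t)}$.*

(e) *For $k\in I_t$ and $g\in\mathbb R^n$, we have $|g^\top p_k^t|\le\pi_{\operatorname{lev}(t)}\mu_t\|g\|_{k,t}$.*

*Proof* The statements hold at time $0$. Assume that they hold up to time $t$. Write $x=x^t$, $w=w^t$, $\mu=\mu_t$ and $s_k=s_k(t)$, and put

$$N(g):=\Big(\sum_k\|g\|_{k,s_k}^2\Big)^{1/2}.$$

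No multiple of $T$ lies in $(s_k,t]$, so $t-s_k<T$. Also, either $s_k=t$ or $s_k=s_k(t-1)$. Using (c) in the latter case, we get

$$\mu\le\mu_{s_k}\le2\mu,\qquad |x_k/x_k^{s_k}-1|\le\delta. \tag{10}$$

*The corrections.* Suppose that $r_k\ne0$, and let $i=\operatorname{lev}(s_k)$. Then $k\in I_{s_k}$, and $s_k$ is the unique multiple of $2^i$ in $(t-2^i,t]$. By (d), at most $2\cdot4^i$ such indices $k$ belong to a given $i$. By (e) and (10), each of them satisfies $|g^\top r_k|\le2^{-i}\cdot2\pi_0\mu\|g\|_{k,s_k}$. The Cauchy–Schwarz inequality, (9) and $\sqrt{2\ell}\le\ell$ now give

$$\Big|g^\top\sum_kr_k\Big|\le2\pi_0\mu\Big(\sum_{i=0}^L2\cdot4^i\cdot4^{-i}\Big)^{1/2}N(g)\le\frac{\theta\mu}{8}N(g). \tag{11}$$

*Statements* (a) *and* (b). Let $b=\mu_{t+1}e-x\circ w$. By (a) and $\sqrt n\le T$, we have $\|b\|\le\theta\mu/4$. Eliminating $v$ from (6) gives

$$\big(M_t+\operatorname{Diag}(w/x)\big)u=b/x+\sum_kr_k. \tag{12}$$

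The matrix is positive definite, so (6) has a unique solution. By (2), (a) and (10),

$$u^\top\big(M_t+\operatorname{Diag}(w/x)\big)u\ge\sum_k\Big(2x_k^{s_k}q_k(u)+x_kw_k\frac{u_k^2}{x_k^2}\Big)\ge\frac34\mu N(u)^2 .$$

Moreover, $\|u/x\|\le2N(u)$ by (10). Multiplying (12) by $u^\top$ and using (11), we obtain

$$\tfrac34\mu N(u)^2\le\tfrac12\theta\mu N(u)+\tfrac18\theta\mu N(u).$$

Hence $N(u)\le\theta$, which is (b) at time $t+1$.

It follows that $\|u/x\|\le2\theta$, so $x^{t+1}>0$. From $x\circ v=b-(x\circ w)\circ(u/x)$, we get $\|x\circ v\|\le3\theta\mu$. Therefore

$$\|x^{t+1}\circ w^{t+1}-\mu_{t+1}e\|=\|u\circ v\|\le\|u/x\|\,\|x\circ v\|\le6\theta^2\mu\le\theta\mu_{t+1}/8.$$

This also forces $w^{t+1}>0$, and (a) follows.

*Statement* (c). Fix $k$. The interval $[s_k,t]$ has length less than $2^L$. Decompose it into maximal dyadic intervals $[a-2^j,a]$, where $2^j$ divides $a$. There are at most two of each length, hence at most $2L$ in all.

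For each of these intervals, we have $s_k(a-1)=s_k\le a-2^j$, $j\le\operatorname{lev}(a)$ and $k\notin I_a$. By (7), $\|x^a-x^{a-2^j}\|_{k,s_k}\le\theta$. The last step contributes $\|u\|_{k,s_k}\le\theta$. The triangle inequality gives $\|x^{t+1}-x^{s_k}\|_{k,s_k}\le(2L+1)\theta\le\delta$.

*Statement* (d). If $\operatorname{lev}(t+1)=L$, use $n\le4^L$. Otherwise, fix $j\le\operatorname{lev}(t+1)$ and let $U=\{k:s_k\le t+1-2^j\}$. For $k\in U$, we have $s_k(a)=s_k$ whenever $t+1-2^j\le a\le t$. By (b), each of the last $2^j$ steps therefore has length at most $\theta$ in the same seminorm $(\sum_{k\in U}\|\cdot\|_{k,s_k}^2)^{1/2}$. Hence

$$\sum_{k\in U}\|x^{t+1}-x^{t+1-2^j}\|_{k,s_k}^2\le4^j\theta^2. \tag{13}$$

So at most $4^j$ indices satisfy (7) for this $j$. Summing over $j$ proves (d).

*Statement* (e). Let $k\in I_{t+1}$, $s=s_k$ and $i=\operatorname{lev}(t+1)$. By Steps 1 and 4,

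$$p_k^t-r_k=\sigma p_k^s,\qquad\text{where }\ \sigma=\max\{0,\,1-(t+1-s)2^{-\operatorname{lev}(s)}\}.$$

If $\sigma>0$, then $t+1$ lies strictly between two consecutive multiples of $2^{\operatorname{lev}(s)}$, so $\operatorname{lev}(s)\ge i+1$. Whether or not $\sigma$ vanishes, (e) at time $s$ gives

$$|g^\top(p_k^t-r_k)|\le\pi_{i+1}\mu_s\|g\|_{k,s}.$$

Statement (c) has been proved at time $t+1$, and $t+1\le s+T$. Both parts of Lemma 3.1 thus apply, and

$$|g^\top p_k^{t+1}|\le(\pi_{i+1}+2\delta^2)\mu_s\|g\|_{k,s}\le\pi_i\mu_{t+1}\|g\|_{k,t+1}.$$

This completes the induction. □

### 3.3 Complexity

A *phase* consists of the $T$ iterations between two consecutive multiples of $T$. Testing (7) separately for every $k$ would cost $n^3$ operations per iteration, and the next lemma avoids this.

We use the fact that $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations for $\omega=2.38$ [16]. Any $\omega\le5/2$ would suffice. A positive definite matrix, symmetric or not, can be inverted within the same bound by block recursion [17], because its principal submatrices and their Schur complements are again positive definite.

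**Lemma 3.2** *Under (5), after an initialization with $O(n^3)$ operations, each phase of Algorithm 3.1 can be carried out with $O(n^3\ell^2)$ operations.*

*Proof* We store $M_t$, the vectors $p_k^t$ and $p_k^{s_k}$, and the iterates of the current phase. We also store a balanced binary tree with leaves $1,\dots,n$ and depth $O(\ell)$. The node whose set of leaves is $V$ holds the matrix

$$H_V=\sum_{k\in V}\Big(\frac{e_ke_k^\top}{(x_k^{s_k})^2}+\frac{x_k^{s_k}}{\mu_{s_k}}S_k\Big).$$

Thus $h^\top H_Vh=\sum_{k\in V}\|h\|_{k,s_k}^2$ can be evaluated with $O(n^2)$ operations, whatever the size of $V$. All these data can be initialized with $O(n^3)$ operations.

*Steps 1 and 2* cost $O(n^\omega)$ per iteration, hence $O(n^{\omega+1/2})=O(n^3)$ per phase.

*Step 4.* Subtracting the $r_k$ costs $O(n^2)$ per iteration. A refresh changes one pending vector, one summand of $M_t$, and the matrices along one path of the tree. It costs $O(n^2\ell)$. By Proposition 3.1(d), the number $K$ of refreshes in a phase satisfies

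$$K\le\sum_{i=0}^L\frac{T}{2^i}\cdot2\cdot4^i\le4T^2=O(n).$$

The total for the phase is $O(n^3\ell)$.

*Step 3.* Consider a time $t+1$ not divisible by $T$, and some $j\le\operatorname{lev}(t+1)$. Put $h=x^{t+1}-x^{t+1-2^j}$, and let $U$ be as in (13). Call a node *heavy* if $h^\top H_Vh>\theta^2$. We evaluate the root, and then the children of every heavy node found. Since the summands are nonnegative, all ancestors of a heavy leaf are heavy. The search therefore finds every heavy leaf, and those in $U$ are exactly the indices satisfying (7).

Nodes of the same depth have disjoint sets of leaves. By (13), at most $4^j$ heavy nodes of a given depth are contained in $U$. Every other heavy node contains an index refreshed at a time in the open window $(t+1-2^j,t+1)$. If $K'$ refreshes occur in this window, the search evaluates $O(\ell(4^j+K'))$ nodes.

For fixed $j$, a phase has at most $T/2^j$ such windows, and they are disjoint. The number of nodes evaluated in a phase is therefore

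$$O\Big(\ell\sum_{j=0}^{L}(T2^j+K)\Big)=O(n\ell^2).$$

Each evaluation costs $O(n^2)$, and the lemma follows. □

For $\rho\ge1$, let $\Delta_\rho:=\{x\ge0:e^\top x\le\rho\}$. Let $\Lambda$ be the maximum of $1$ and the absolute values of the entries of $\mathcal A$, $B$ and $c$. The next theorem needs neither a starting point nor the existence of a solution.

**Theorem 3.1** *Given a monotone QCP, $\rho\ge1$ and $0<\varepsilon\le1$, one can compute deterministically a point $x\in\Delta_\rho$ with*

$$F(x)^\top(x-z)\le\varepsilon\qquad\text{for all }z\in\Delta_\rho, \tag{14}$$

*using $O(n^3\log^6(2n)\log(2n\Lambda\rho/\varepsilon))$ operations.*

*Proof* In dimension $\hat n=n+1$, consider

$$\hat F(x,\tau):=\big(F(x)+\tau e,\ \rho-e^\top x\big).$$

The added linear terms are skew-symmetric, so $\hat F$ is monotone. Its first $n$ slices are the $S_k$ bordered by zeros, and its last slice is zero. Take the parameters of Sect. 3.1 for dimension $\hat n$, and put

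$$x^0=\frac{\rho}{\hat n}e,\qquad \tau_0=1+\frac{8\|F(x^0)\|_1}{\theta},\qquad \mu_0=\frac{\rho\tau_0}{\hat n}.$$

Then $(x^0,\tau_0)\circ\hat F(x^0,\tau_0)-\mu_0e=(\rho/\hat n)(F(x^0),0)$, so (5) holds.

Run Algorithm 3.1 on $\hat F$ until the first multiple $t$ of $T$ with

$$\mu:=\mu_t\le\frac{\varepsilon^2}{36\hat n^2\Lambda\rho^3}.$$

A phase multiplies $\mu_t$ by at most $\exp(-\theta/8)$, and $\|F(x^0)\|_1\le3n\Lambda\rho^2$. Hence there are $O(\ell^4\log(2n\Lambda\rho/\varepsilon))$ phases. Lemma 3.2 gives the operation count.

Let $\hat x=(x,\tau)$, $\hat w$ and $p_k$ be the final vectors. By (8), $\hat w=\hat F(\hat x)+\sum_kp_k$. The form of the slices shows that $p_{\hat n}=0$ and that every $p_k$ has last component zero. Thus $\rho-e^\top x=\hat w_{\hat n}>0$, and $x\in\Delta_\rho$.

Let $z\in\Delta_\rho$ and $g=(x-z,\tau)$. Then

$$\hat F(\hat x)^\top g=F(x)^\top(x-z)+\tau(\rho-e^\top z)\ge F(x)^\top(x-z).$$

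For $k\le n$, we have $x_k\le\rho$ and $q_k(x-z)\le4\Lambda\rho^2$, so

$$\|g\|_{k,t}\le1+z_k/x_k+2(\Lambda\rho^3/\mu)^{1/2}.$$

Proposition 3.1(a) gives $\hat w^\top\hat x\le2\hat n\mu$ and $\hat w_k\ge\mu/(2x_k)$. Proposition 3.1(e) gives $|g^\top p_k|\le\frac12\mu\|g\|_{k,t}$. Consequently,

$$\begin{aligned}\hat F(\hat x)^\top g&=\hat w^\top\hat x-\sum_{k=1}^n\hat w_kz_k-\sum_{k=1}^ng^\top p_k\\&\le2\hat n\mu-\sum_{k=1}^n\frac{\mu z_k}{2x_k}+\frac\mu2\sum_{k=1}^n\Big(1+\frac{z_k}{x_k}+2\Big(\frac{\Lambda\rho^3}{\mu}\Big)^{1/2}\Big)\\&\le3\hat n\mu+n(\mu\Lambda\rho^3)^{1/2}\le\varepsilon .\end{aligned}$$

This proves (14). □

**Theorem 3.2** (*Nearly linear time*) *There is a deterministic algorithm that, given a solvable monotone QCP and $0<\varepsilon\le1$, computes an $\varepsilon$-solution with*

$$O\big(n^3\log^6(2n)\,\log(2n\Lambda R/\varepsilon)\big)$$

*operations, where $R:=1+\min\{\|x\|_1:x\in\mathrm{SOL}(\mathcal A,B,c)\}$. The algorithm does not need to know $R$.*

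*Proof* Let $x^*$ be a solution with $\|x^*\|_1=R-1$. Suppose that $\rho\ge R$, and that $x\in\Delta_\rho$ satisfies (14) with $\varepsilon':=\varepsilon/(3\rho)$ in place of $\varepsilon$.

Taking $z=0$ gives $x^\top F(x)\le\varepsilon'$. By monotonicity,

$$F(x)^\top(x-x^*)\ge F(x^*)^\top(x-x^*)\ge0.$$

Taking $z=x^*+e_i\in\Delta_\rho$ therefore gives $F_i(x)\ge-\varepsilon'$. It follows that

$$\sum_i|x_iF_i(x)|\le x^\top F(x)+2\rho\varepsilon'\le\varepsilon,$$

so $x$ is an $\varepsilon$-solution.

Now let $\rho_0=2n\Lambda/\varepsilon$. Apply Theorem 3.1 with accuracy $\varepsilon/(3\rho)$ for $\rho=\rho_0,\rho_0^2,\rho_0^4,\dots$, and stop as soon as the output is an $\varepsilon$-solution. Each run, including this test, costs $O(n^3\log^6(2n)\log\rho)$. These bounds form a geometric progression, and the last $\rho$ is at most $\max\{\rho_0,R^2\}$. □

The first part of the proof also provides certificates. If a run with radius $\rho$ does not return an $\varepsilon$-solution, then the QCP has no solution with $\|x\|_1\le\rho-1$.

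### 3.4 Optimality and Convex Programs

The exponent $3$ in Theorem 3.2 cannot be lowered.

**Proposition 3.2** *Let $\varepsilon=1/(100n)$. A deterministic algorithm that returns an $\varepsilon$-solution of every solvable monotone QCP must read all $n^2(n+1)/2$ independent entries of $\mathcal A$ on some instance with $\Lambda,R=O(n)$.*

*Proof* Take $B=S_1=\dots=S_n=I$ and $c=-(n+1)e$. By (3), $\mathcal Ax^2=2(e^\top x)x-\|x\|^2e$, so $F(e)=0$. By (4), the output $x$ satisfies

$$\|x-e\|^2\le F(x)^\top(x-e)\le(n+1)\varepsilon\le1/50.$$

Hence $x_i\ge4/5$ and $F_i(x)\le1/80$ for all $i$.

Suppose that the entry $a_{ijk}=a_{ikj}$ was not read, and decrease it by $1/2$. Each slice changes by at most $1/2$ in spectral norm. The new QCP is thus strongly monotone, and hence solvable [3, Theorem 2.3.3]. The algorithm returns the same $x$ for it. But $F_i(x)$ has decreased by at least $8/25$ and is now less than $-\varepsilon$, a contradiction. □

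We next consider the convex program

$$\min\{g_0(u):\ u\in\mathbb R^d_+,\ g_i(u)\le0\text{ for }i=1,\dots,m\}. \tag{15}$$

Here $g_1,\dots,g_m$ are convex quadratic functions, and $g_0$ is a polynomial of degree at most three that is convex on $\mathbb R^d_+$. Every convex QCQP takes this form once its free variables are written as differences of nonnegative ones.

**Corollary 3.1** *Let $n=m+d$ and $0<\varepsilon\le1$, and let $\Lambda\ge1$ bound the absolute values of the coefficients in (15). Suppose that (15) has an optimal solution $u^*$ with $\|u^*\|_1\le R$, where $R\ge1$ is given. Then one can compute $u\ge0$ with*

$$g_0(u)\le g_0(u^*)+\varepsilon,\qquad g_i(u)\le\varepsilon\quad(i=1,\dots,m),$$

*using $O(n^3\log^6(2n)\log(2n\Lambda R/\varepsilon))$ operations. No constraint qualification is required.*

*Proof* Add the constraint $g_{m+1}(u):=e^\top u-R\le0$, and let $\mathcal L(u,v)=g_0(u)+\sum_{i=1}^{m+1}v_ig_i(u)$. This function is convex in $u$ and linear in $v$ on the nonnegative orthant. Hence the quadratic mapping $F=(\nabla_u\mathcal L,-\nabla_v\mathcal L)$ is monotone there.

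The number $\Gamma=6\Lambda R^2$ bounds $\|\nabla g_0(u^*)\|_\infty$. Apply Theorem 3.1 with $\rho=R+\Gamma+(2R\Gamma+1)/\varepsilon$, and let $(u,v)$ be the output. For all $v'\ge0$ with $e^\top v'\le\rho-R$,

$$\mathcal L(u,v')-g_0(u^*)\le\mathcal L(u,v')-\mathcal L(u^*,v)\le F(u,v)^\top(u-u^*,\,v-v')\le\varepsilon .$$

Put $\nu=\max\{0,g_1(u),\dots,g_{m+1}(u)\}$. Maximizing over $v'$ gives

$$g_0(u)+(\rho-R)\nu\le g_0(u^*)+\varepsilon,$$

which proves the first inequality. By convexity and $\|u\|_1\le R+\nu$, we have $g_0(u^*)-g_0(u)\le\Gamma(2R+\nu)$. Thus $(\rho-R-\Gamma)\nu\le2R\Gamma+1$, that is, $\nu\le\varepsilon$. □

For dense data with $m=\Theta(d)$, this bound is again nearly linear in the size of the input.

## 4 Nonemptiness, Compactness and Uniqueness

The decomposition (3) also describes the solution sets. Write $q(x)=(q_1(x),\dots,q_n(x))^\top$.

In [5], existence is studied by minimizing $x^\top F(x)$ over the feasible set. That program is in general nonconvex, even for a monotone QCP. Replacing $x_kx$ by a new vector $z_k\in\mathbb R^n$ leads instead to

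$$\begin{aligned}\min\ \ &c^\top x+x^\top Bx+\sum_k\frac{q_k(z_k)}{x_k}\\ \text{s.t.}\ \ &x\ge0,\qquad w:=c+Bx+2\sum_kS_kz_k-q(x)\ge0,\end{aligned} \tag{16}$$

where $0/0=0$ and $\alpha/0=+\infty$ for $\alpha>0$. Convex quadratic and quadratic-over-linear functions are second-order cone representable [8], so (16) is a second-order cone program. General rules for conic reformulations of structured monotone problems were developed by Juditsky and Nemirovski [18]. For QCPs, (3) supplies the structure automatically.

**Proposition 4.1** *For a monotone QCP, the objective of (16) is nonnegative on the feasible set. A vector $x$ solves (1) if and only if it is the $x$-part of a feasible point of (16) with objective value zero.*

*Proof* At a point with finite objective value, $S_kz_k=0$ whenever $x_k=0$. Expanding shows that the objective equals

$$x^\top w+\sum_k\frac{q_k(z_k-x_kx)}{x_k}.$$

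This is nonnegative. It vanishes exactly when $x^\top w=0$ and $S_kz_k=x_kS_kx$ for all $k$, and then $w=F(x)$ by (3). Conversely, for a solution $x$, take $z_k=x_kx$. □

For monotone problems, the next condition is an exact replacement for the sufficient condition in [5, Proposition 3.3]. It is a convex form of the classical strict feasibility condition [3, Sect. 2.4].

**Proposition 4.2** *The solution set of a monotone QCP is nonempty and compact if and only if there are $x\ge0$ and $y\in\mathbb R^n$ with*

$$c+Bx-q(x)+(S_1+\dots+S_n)y>0. \tag{17}$$

*Proof* Suppose that (17) holds, and call its left side $w$. By continuity, we may assume $x>0$. With $a_k=y/2-x_kx$, we have $w=F(x)+2\sum_kS_ka_k$. For $x'\ge0$ and $h=x'-x$, (4) gives

$$F(x')^\top h\ge w^\top h+\sum_k\big(x_kq_k(h)-2a_k^\top S_kh\big)\ge w^\top h-\sum_k\frac{q_k(a_k)}{x_k}.$$

As $w>0$, the set $\{x'\ge0:F(x')^\top(x'-x)\le0\}$ is bounded. This implies that the solution set is nonempty and compact [3, Proposition 2.2.3].

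Conversely, choose $\rho\geq1$ larger than the maximum of $e^\top x$ on the solution set. The variational inequality of $F$ over $\Delta_\rho$ has a convex solution set, whose points with $e^\top x<\rho$ are exactly the solutions of (1). By convexity and the choice of $\rho$, it has no point with $e^\top x=\rho$.

By compactness, for small $\eta>0$, a solution $x$ of the variational inequality of $F-\eta e$ over $\Delta_\rho$ also has $e^\top x<\rho$. Hence $F(x)\ge\eta e$. The range of each $S_k$ lies in that of $S_1+\dots+S_n$, so (17) follows from (3). □

The polyhedral description of the solution set of a monotone LCP [1, Theorem 3.1.7] has the following counterpart.

**Proposition 4.3** *Let $x^*$ solve a monotone QCP, and put $w^*=F(x^*)$ and $J=\nabla F(x^*)$. Then $x=x^*+h$ is a solution if and only if*

$$(J+J^\top)h=0,\qquad h^\top w^*=0,\qquad (x^*)^\top Jh=0, \tag{18}$$

*and*

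$$x^*+h\ge0,\qquad w^*+Jh\ge q(h). \tag{19}$$

*In particular, $x^*$ is the unique solution if and only if no $h\ne0$ satisfies (18) together with the following two conditions:*

(a) *$h_i\ge0$ whenever $x_i^*=0$;*

(b) *whenever $w_i^*=0$, either $(Jh)_i>0$, or $(Jh)_i=0$ and $S_ih=0$.*

*Proof* Let $x$ be a solution, and $w=F(x)$. By (4),

$$0\ge-x^\top w^*-(x^*)^\top w=h^\top Bh+\sum_k(x_k+x_k^*)q_k(h)\ge0,$$

so every term vanishes. Thus $h^\top Jh=0$, which gives $(J+J^\top)h=0$. Also $h_kS_kh=0$ for all $k$, so $w=w^*+Jh-q(h)$ by (2). This gives (19). The other two equations in (18) follow from $x^\top w^*=(x^*)^\top w=0$ and $x_k^*q_k(h)=0$.

Conversely, assume (18) and (19), and put $w=w^*+Jh-q(h)\ge0$. From $h^\top Jh=0$, we get $x_k^*q_k(h)=0$ for all $k$. By (18),

$$0\le x^\top w=-\sum_kx_kq_k(h)\le0.$$

Hence $x^\top w=0$ and $h_kS_kh=0$ for all $k$. By (2), $w=F(x)$, so $x$ is a solution.

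Finally, (19) implies (a) and (b). If $h$ satisfies (a) and (b), then $\eta h$ satisfies (19) for small $\eta>0$. This proves the last assertion. □

**Example 4.1** Let $n=3$, $S_1=S_2=B=0$, $S_3=\operatorname{Diag}(1,1,0)$ and $c=e_3$. Then

$$F(x)=(2x_1x_3,\ 2x_2x_3,\ 1-x_1^2-x_2^2)^\top .$$

The tensor is not $R_0$, since $\mathcal Ae_3^2=0$. The regularity condition of [5, Proposition 3.3] fails in the direction $e_1$, along which the cubic, quadratic and linear parts of $x^\top F(x)$ all vanish. Nevertheless, (17) holds with $x=0$ and $y=e$. Proposition 4.3 at $x^*=0$ shows that the solution set is the quarter disc

$$\{x\ge0:\ x_3=0,\ x_1^2+x_2^2\le1\}.$$

This can be checked directly. If $x_3>0$, complementarity forces $x_1=x_2=0$, and then $x_3F_3(x)>0$. If $x_3=0$, only the condition $F_3(x)\ge0$ remains. The problems covered by Theorem 3.2 thus include some whose solution sets no LCP can have.

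## 5 Conclusions

We have shown that a solvable monotone QCP can be solved to high accuracy with a number of arithmetic operations nearly linear in the size of a dense tensor, and that the exponent $3$ is optimal. The slices that define the co-semidefinite pairs of [5] split the mapping into monotone parts, which can be linearized and renewed independently. The same splitting gives a convex reformulation and exact criteria for existence, compactness and uniqueness.

The result has the following limits. Monotonicity is assumed, and the cost of verifying it is not counted. The bounds concern exact real arithmetic and residuals; they do not concern bit complexity or the distance to the solution set. They contain $\log R$, which can be exponential in $n$, as the constraints $u_1\ge2$, $u_{i+1}\ge u_i^2$ show. Finally, the Newton systems are solved by fast matrix multiplication. With Gaussian elimination they would cost $O(n^{3.5})$ per phase, although the work on the tensor would remain nearly linear. We leave open whether a nearly linear bound is possible with classical linear algebra alone.
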